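# REFERENCE-FREE FDR CONTROL FOR RANDOM CONTAMINATION OF CONVERGED MODELS, AND ITS EXACT LIMIT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A benchmark that overlaps with a model's training corpus can overstate what the model has learned. Evaluators therefore want to retain a subset with a small false discovery rate (FDR), the expected share of contaminated items. Existing guarantees rely on verified training items, or on matched clean references together with an irreducibility condition. We show that the optimality of training can replace both. Suppose that contaminated items are random draws from training data on which the loss is stationary up to a known tolerance, and that gradients have a known bound. We give a selection rule that then controls FDR at every sample size, for any architecture and any clean items, with references that are arbitrarily shifted or absent. For IID candidates, we also find the exact asymptotic limit of all procedures valid under these assumptions. Consider the ratio of the total harm to the total gain that a small fine-tuning step causes on the benchmark. A positive share of items can be retained with probability tending to one if the smallest such ratio is below the target level, and cannot if it is above. A convex program gives the attainable share, and one reference-free procedure reaches it. Finally, overfitting alone produces the required step. For regular likelihood models with $N$ training documents and $d\gg N$ parameters, power tends to one with $n\gg\max\{N^2/d,N^{2/3}\}$ candidates, even though clean and contaminated items come from the same source.

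## 1 INTRODUCTION

Large language models are often evaluated on items that may have appeared in their training data. Membership detectors rank these items, but a ranking does not say how many are safe to keep. FDR control answers that question by bounding the expected share of contaminated items in the retained set.

Calibration is the obstacle. The null hypothesis is that an item was used in training, and an undisclosed corpus provides no samples from this null. FTD (Zhang et al., 2026) assumes that such samples are available. CleanRef-LFDR (Anonymous, 2027), the starting point of this paper, uses clean references instead. It obtains asymptotic control when the references match the clean candidates and the contaminated score distribution is irreducible and quantitatively separated. Its authors report inflated FDR under overlap, and they leave limited or shifted references as an open problem.

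Their experiments suggest another source of calibration. The model is trained for several epochs, and the contaminated candidates are drawn from its training set. Each candidate is then scored by the change in its loss under further fine-tuning. Such a score comes with a constraint that generic detectors lack: **if training has converged, further fine-tuning cannot help the training items on average.**

Two difficulties stand between this observation and a guarantee. First, it constrains only the mean of the null distribution, whose scale, shape and proportion remain unknown. Second, it is unclear whether fine-tuning scores are the best way to use it. Another detector, or access to the weights, might certify more.

We address the first difficulty by measuring each item's gain against the total harm that the update does to the other items. We address the second by duality. Either some update has a large gain and little harm, or there is another training distribution, for which the same model is equally converged, that explains the data with too much contamination.

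Our contributions are as follows.

- **Finite-sample control without references.** The rule controls FDR whenever each contaminated score has nonpositive conditional mean and a known lower bound (Theorem 1). It needs no irreducibility, density estimate or reference matching.
- **The exact limit.** For IID candidates, we give a formula for the smallest level at which a share $\kappa$ can be retained by procedures valid under arbitrary reference shift. The converse covers every detector and holds at every sample size (Theorem 2). For bounded gradients, one procedure attains the limit asymptotically for all candidate distributions (Theorem 3).
- **Full power from overfitting.** In regular likelihood models with many more parameters than training documents, two gradient averages over unlabeled candidates suffice to retain almost every clean item (Theorem 4).

Our assumptions and those of CleanRef-LFDR are not nested. We exchange conditions on unobservable score distributions for a condition on training and on how items leak.

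## 2 RELATED WORK

**Training data detection.** The fine-tuned score deviation is due to Zhang et al. (2025). FTD and the joint procedure of Liu et al. (2026) control retained contamination using calibration samples. Shihab et al. (2026) study benchmark-level detection with matched clean and seen controls. Łapacz et al. (2026) estimate the member proportion using synthetic nonmembers, and Shetty et al. (2026) test dataset-level nonmembership with a reference model. Haim et al. (2022) use optimality conditions of training to reconstruct data, whereas we use them to calibrate a test. The inner-product statistic in Theorem 4 is related to tracing (Dwork et al., 2015), whose reference complexity is studied by Haghifam et al. (2025).

**FDR control with an unknown null.** Samples from one mixture component give no nontrivial distribution-free upper bound on the proportion of the other (Blanchard et al., 2010), so some further information is necessary. Symmetry of the null is one such source (Barber & Candès, 2015; Arias-Castro & Chen, 2017). We use only an inequality for its mean.

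Several ingredients have precedents. Our weights extend the knockoff e-values of Ren & Barber (2024) from signs to real-valued scores. The leave-one-out step follows Barber et al. (2020), and the additive correction resembles that of conformal risk control (Angelopoulos et al., 2024). The selection step draws on e-BH (Wang & Ramdas, 2022), its randomization (Xu & Ramdas, 2023) and e-closure (Xu et al., 2025). Larsson et al. (2025) characterize e-values for a single hypothesis defined by moment constraints. The duality behind our threshold parallels the gain–loss duality of Bernardo & Ledoit (2000) in asset pricing. To our knowledge, the FDR rule for this null, its exact limit and the reference-free power theorem are new.

## 3 PROBLEM FORMULATION

Write $[n]=\{1,\dots,n\}$, $x_+=\max\{x,0\}$ and $x_-=\max\{-x,0\}$. Norms are Euclidean for vectors and operator norms for matrices.

Let $P_1$ be the training distribution, for example the empirical distribution of the corpus. The evaluator observes candidates $X_1,\dots,X_n$. The hidden status is $Z_i=1$ if $X_i$ was drawn from the training data and $Z_i=0$ if it is clean. For a retained set $R\subseteq[n]$,

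$$
\mathrm{FDR}=\mathbb E\frac{\sum_{i\in R}Z_i}{|R|\vee1},\qquad 
\mathrm{Power}=\mathbb E\frac{\sum_{i\in R}(1-Z_i)}{(\sum_i(1-Z_i))\vee1}.
$$

Call a function $s$ a *null-centered score* if $\mathbb E_{P_1}s\le0$. Let $\ell_\theta(x)$ be the training loss of item $x$, including any regularizer, and let $\hat\theta$ be the released parameter. Each of the following kinds of information provides such scores.

1. **Stationarity.** Put $g(x)=-\nabla\ell_{\hat\theta}(x)$. If $\|\mathbb E_{P_1}g\|\le\varepsilon$, then for every direction $v$ the score
$$s_v(x)=\langle v,g(x)\rangle-\varepsilon\|v\| \tag{1}$$
is null-centered. It is the first-order gain on $x$ from a step along $v$, less the tolerance. No convexity is needed, and $g$ may be restricted to any block of parameters.
2. **Near-minimality.** If fine-tuning to $\theta'$ lowers the average training loss by at most $\varepsilon$, then $\ell_{\hat\theta}-\ell_{\theta'}-\varepsilon$ is null-centered.
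3. **A reported loss.** If the average training loss is known to be at most $L$, then $\ell_{\hat\theta}-L$ is null-centered. This case requires no convergence.

We represent the evaluator's information by a convex cone $\mathcal S\ni0$ of scores known to be null-centered. For stationarity, it is the *gradient cone* $\{\langle v,g\rangle-a:a\ge\varepsilon\|v\|\}$.

Results on retention use the two-group model. The pairs $(X_i,Z_i)$ are IID, $\Pr(Z_i=0)=\pi$, and $X_i$ has law $P_z$ given $Z_i=z$. The candidate law is

$$F=\pi P_0+(1-\pi)P_1. \tag{2}$$

A procedure may use the model, any detectors, external randomness, and references independent of the candidates and their statuses. We call it *$\mathcal S$-valid at level $\alpha$* if $\mathrm{FDR}\le\alpha$ for every $\pi\in[0,1]$, every $P_0$, every law of the references, and every $P_1$ under which all scores in $\mathcal S$ are null-centered. Throughout, $\alpha\in(0,1)$.

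## 4 METHOD

### 4.1 FROM GAINS TO WEIGHTS

Fix a score $s$, a number $B>0$ with $s\ge-B$ on the training data, and a cap $\lambda\in(0,\infty]$. Define

$$
S_i=\max\{s(X_i),-B\},\qquad H=\sum_{j=1}^n(S_j)_-,\qquad H_{-i}=H-(S_i)_-,
$$

$$
u_i=w_iS_i,\qquad w_i=\min\Big\{\lambda,\ \frac{\alpha}{B+H_{-i}}\Big\}. \tag{3}
$$

Here $H$ is the total harm. The choice $\lambda=\infty$ is free of tuning.

### 4.2 SAMPLE SELECTION

Set

$$
\hat k=\max\Big(\{0\}\cup\Big\{k\in[n]:\sum_{i=1}^n\min\{u_i,1/k\}\ge1-\alpha\Big\}\Big). \tag{4}
$$

If $\hat k=0$, return $R=\varnothing$. Otherwise start from $q_i=\min\{1,\hat k(u_i)_+\}$ and form inclusion probabilities $\phi_i\in[0,1]$ with sum $\hat k$. If $\sum_iq_i<\hat k$, raise entries in decreasing order of score. If $\sum_iq_i>\hat k$, lower entries in increasing order of score.

Return a set $R$ of exactly $\hat k$ items with these inclusion probabilities. Systematic sampling does this: place intervals of lengths $\phi_i$ consecutively on $[0,\hat k)$, and retain those hit by a uniformly shifted integer grid.

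A simpler deterministic version retains the $k$ largest scores, for the largest $k$ such that

$$k\,S_{(k)}\ge(B+H)/\alpha,\qquad S_{(1)}\ge\dots\ge S_{(n)}. \tag{5}$$

It returns the empty set if no such $k$ exists. Our optimality results concern rule (4).

### 4.3 CHOOSING THE UPDATE

Any direction fitted independently of the candidates being tested may be used. It can come from references of any quality. It can also come from a *pilot*, a set of unlabeled candidates that is set aside. We use two pilot constructions.

**Convex program.** For $\kappa\in[0,1]$, define

$$J(s,\kappa)=\max\big\{\mathbb E_Fs_-,\ \kappa-\mathbb E_F\min\{s,1\}\big\}. \tag{6}$$

Let $J_m$ be its empirical version on a pilot of size $m\le n$. Suppose that $\|g\|\le G$ everywhere and $\varepsilon\le G$. For $\Lambda>0$ and $\delta\in(0,1)$, put

$$\tau=\Lambda G\,\big(8+\sqrt{2\log(4/\delta)}\big)/\sqrt m,$$

and solve

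$$\max\big\{\kappa\in[0,1]:\ \|v\|\le\Lambda,\ \ J_m(s_v,\kappa)+3\tau\le\alpha\kappa\big\}. \tag{7}$$

This program is convex in $(v,\kappa)$, because $s_v$ is concave in $v$. Given a solution $(\hat v,\hat\kappa)$, apply (4) with $s=s_{\hat v}$, $B=2\Lambda G$ and $\lambda=1/(\hat\kappa n)$. If the program is infeasible, return the empty set.

**Two passes.** Suppose that $\varepsilon=0$ and $\|g\|\le G$ on the training data. Take two pilots $(X_l')$ and $(X_l'')$, each of size $m$, and compute

$$
v_1=\frac1m\sum_{l=1}^m g(X'_l),\qquad 
v_2=\frac1m\sum_{l=1}^m g(X''_l)\,\mathbf 1\{\langle v_1,g(X''_l)\rangle>0\}. \tag{8}
$$

Apply (4) with $s=\langle v_2,g\rangle$, $B=G\|v_2\|$ and $\lambda=\infty$, returning the empty set if $v_2=0$. The second pass matters because training gradients sum to zero. A step that favors some training items harms the others, so contaminated items should first be removed from the pilot.

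## 5 THEORETICAL GUARANTEES

We first establish validity, then identify and attain the limit, and finally show when overfitting gives full power. Proofs are in Appendix A.

Let $\mathcal H$ contain the corpus, the model, and all data used to choose $s$, $B$ and $\lambda$.

**Assumption 1 (Null mean).** *Conditional on $\mathcal H$ and the statuses, $s(X_i)\ge-B$ for every contaminated $i$, and one of the following holds.*

*(a) For every contaminated $i$, $\mathbb E[s(X_i)\mid(X_j)_{j\ne i}]\le0$.*

*(b) The contaminated candidates are a uniform sample without replacement from a finite corpus on which $s$ has nonpositive average. This sample is independent of the clean candidates.*

Part (a) holds for a null-centered score if the contaminated candidates are independent draws from $P_1$, independent of the clean ones. It therefore covers both pilot constructions in the two-group model. The clean candidates need not be identically distributed or independent of one another.

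**Theorem 1 (Finite-sample FDR control).** *Under Assumption 1, rules (4) and (5) satisfy $\mathrm{FDR}\le\alpha$ for every $n$. If the conditional means in part (a) are only bounded by some $\zeta>0$, rule (4) with finite $\lambda$ satisfies $\mathrm{FDR}\le\alpha+n\lambda\zeta$, conditional on $\mathcal H$.*

References enter only through the choice of score. Shifted references can therefore reduce power, but cannot invalidate the guarantee for a null-centered score.

Now fix $F$ and a cone $\mathcal S$ of $F$-integrable scores. Define the *certification curve* and the *harm–gain threshold* by

$$
\alpha^*(\kappa)=\frac1\kappa\inf_{s\in\mathcal S}J(s,\kappa),\qquad 
\alpha_0=1\wedge\inf_{s\in\mathcal S:\ \mathbb E_Fs_+>0}\frac{\mathbb E_Fs_-}{\mathbb E_Fs_+}. \tag{9}
$$

Given the cone, both depend only on the observable candidate law.

**Theorem 2 (Limit for all valid procedures).** *The curve $\alpha^*$ is continuous and nondecreasing on $(0,1]$, with $\alpha^*(0+)=\alpha_0$. Let a procedure be $\mathcal S$-valid at level $\alpha$, and let the candidates be IID from $F$. For every $n$ and $\kappa\in(0,1]$, if $p=\Pr(|R|\ge\kappa n)>0$, then*

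$$p\,\alpha^*(p\kappa)\le\alpha. \tag{10}$$

*In particular, $\alpha_0\Pr(R\ne\varnothing)\le\alpha$. If $\alpha<\alpha^*(\kappa)$, then $p$ is bounded away from one, uniformly in $n$.*

**Theorem 3 (Attainment).** *Let the candidates and the pilot be IID from $F$.*

*(a) Let $\mathcal S$ be the gradient cone, with $\|g\|\le G$ and $\varepsilon\le G$. The procedure based on (7) is $\mathcal S$-valid. With probability at least $1-\delta$, it retains at least $\lfloor\kappa n\rfloor$ items for every $\kappa\in(0,1]$ such that*

$$\min_{\|v\|\le\Lambda}J(s_v,\kappa)+4\tau\le\alpha\kappa.$$

*Take $m\to\infty$, $m=o(n)$, $\Lambda=m^{1/4}$ and $\delta=1/m$. Then, for every fixed $F$ and every $\kappa$ with $\alpha^*(\kappa)<\alpha$,*

$$\Pr(|R|\ge\lfloor\kappa n\rfloor)\to1.$$

*(b) Let $\mathcal S$ consist of the nonnegative multiples of one integrable score $s\ge-B$. If $\alpha^*(\kappa)<\alpha$, rule (4) with $\lambda=\infty$ satisfies $\Pr(|R|\ge\lfloor(1-\alpha)\kappa n\rfloor)\to1$.*

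Thus $\alpha^*(\kappa)$ is the exact level at which reliably retaining a share $\kappa$ becomes possible. Only the case of equality is left open. In particular, first-order fine-tuning scores are complete: asymptotically, no other detector certifies more from stationarity. The bound in part (a) has no explicit dependence on the number of parameters. By Theorem 1, the expected number of clean items retained there is at least $(1-\alpha-o(1))\kappa n$.

The lower bound $-B$ cannot be dropped, for the reason identified by Bahadur & Savage (1956). In the setting of part (b), suppose that $s(x_0)=-B$ and $0\le\mathbb E_Fs\le\gamma B/n$ with $\gamma<1$. Then $(1-\gamma/n)F+(\gamma/n)\delta_{x_0}$ is a permitted training distribution. Validity when all candidates come from it forces $\Pr_F(R\ne\varnothing)\le\alpha/(1-\gamma)$.

It remains to ask whether a good update exists when there is no temporal or topical difference to exploit. Let the corpus $Y_1,\dots,Y_N$ be IID from the clean law $P_0$ itself, and let $P_1$ be its empirical distribution. Let $\hat\theta\in\mathbb R^d$ be a stationary point of the average loss, where $\ell_\theta=-\log p_\theta$.

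**Assumption 2 (Regular overparameterized likelihood).** *We have $N\to\infty$ and $K=d/N\to\infty$. For constants $c,C>0$, one of the following holds.*

*(a) Smooth and well specified. The $p_\theta$, $\theta\in\mathbb R^d$, are positive densities, twice continuously differentiable in $\theta$, and $P_0$ has density $p_{\theta^*}$. With $A(x)=\nabla^2\ell_{\theta^*}(x)$, for all $\theta$ and $x$,*

$$
\|\nabla^2\ell_\theta(x)\|\le C,\qquad 
\|\nabla^2\ell_\theta(x)-A(x)\|\le\rho\|\theta-\theta^*\|,\qquad 
\operatorname{tr}A(x)\ge cd.
$$

*Moreover, $\mathcal I=\mathbb E_{P_0}A\succeq cI$, $\rho\sqrt K\to0$, $\log d=o(N)$, and $\|\hat\theta-\theta^*\|=O_P(\sqrt K)$.*

*(b) Log-linear and possibly misspecified. We have $p_\theta\propto e^{\langle\theta,T\rangle}$. Under $P_0$, the vector $\xi=T-\mathbb E_{P_0}T$ has covariance $\mathcal I\preceq CI$, and*

$$
\operatorname{tr}\mathcal I\ge cd,\qquad 
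\operatorname{Var}\|\xi\|^2=o(d^2),\qquad 
\Big\|\sum_j\xi(Y_j)\xi(Y_j)^\top\Big\|=O_P(d).
$$

Part (a) allows nonconvex losses and documents of unequal informativeness. It describes long documents, each of which informs a constant share of the parameter directions. The Gaussian location model satisfies both parts.

**Theorem 4 (Full power without references).** *Suppose that Assumption 2 holds. Given the corpus, let the candidates and pilots follow the two-group model with fixed $\pi\in(0,1)$. Suppose the evaluator has a bound $G\ge\max_j\|g(Y_j)\|$ with $G=O_P(\sqrt d)$. If*

$$m\to\infty,\qquad N^2/d\ll m\ll\min\{n,N\},\qquad n\sqrt m\gg N, \tag{11}$$

*then, for every fixed $\alpha$, the two-pass procedure (8) has $\mathrm{FDR}\le\alpha$ and $\mathrm{Power}\to1$. A pilot size satisfying (11) exists whenever $n\gg\max\{N^2/d,N^{2/3}\}$.*

The benchmark may thus be a vanishing fraction of the corpus, and no item needs a known status. The scale $N^2/d$ also appears in the reference lower bound for a single Gaussian membership test (Haghifam et al., 2025). We do not know whether $N^{2/3}$ can be improved. The condition $d/N\to\infty$ cannot be removed.

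**Proposition 1.** *In the model $p_\theta=\mathcal N(\theta,I)$, let $N\to\infty$ and $d/N\to K\in(0,\infty)$. Put $t=\mathbb E(V-\sqrt K)_+$ with $V\sim\mathcal N(0,1)$. For the gradient cone with $\varepsilon=0$ and every fixed $\kappa$,*

$$\alpha^*(\kappa)\ge\frac{t}{t+\sqrt K}-o_P(1).$$

*This remains true if the evaluator also knows a valid gradient bound $G\ge2\sqrt d$ on the corpus.*

## 6 CONCLUSION AND LIMITATIONS

Convergence of training supplies the calibration that an undisclosed corpus withholds. Under random contamination and bounded gradients, it gives finite-sample FDR control without references, and the certification curve describes how much can be retained.

The null-mean condition must hold for the population from which items leak. This fits a benchmark drawn from a fine-tuning set. Stationarity over a whole pretraining corpus does not imply stationarity within one source, so that case needs source-specific parameters or a reported source-level loss. One-pass training may have a large tolerance, and deliberately chosen leaks are not covered. Theorem 2 concerns procedures that remain valid under reference shift; references known to match exactly may allow more. Our results are theoretical, and we report no experiments.

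## REFERENCES

Angelopoulos, A., Bates, S., Fisch, A., Lei, L., and Schuster, T. Conformal risk control. *ICLR*, 2024.

Anonymous. CleanRef-LFDR: FDR-controlled contamination detection with clean references for LLM evaluation. Submitted to *ICLR*, 2027.

Arias-Castro, E. and Chen, S. Distribution-free multiple testing. *Electronic Journal of Statistics*, 11, 2017.

Bahadur, R. R. and Savage, L. J. The nonexistence of certain statistical procedures in nonparametric problems. *Annals of Mathematical Statistics*, 27, 1956.

Barber, R. F. and Candès, E. Controlling the false discovery rate via knockoffs. *Annals of Statistics*, 43, 2015.

Barber, R. F., Candès, E., and Samworth, R. Robust inference with knockoffs. *Annals of Statistics*, 48, 2020.

Bernardo, A. and Ledoit, O. Gain, loss, and asset pricing. *Journal of Political Economy*, 108, 2000.

Blanchard, G., Lee, G., and Scott, C. Semi-supervised novelty detection. *JMLR*, 11, 2010.

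Dwork, C., Smith, A., Steinke, T., Ullman, J., and Vadhan, S. Robust traceability from trace amounts. *FOCS*, 2015.

Haghifam, M., Smith, A., and Ullman, J. The sample complexity of membership inference and privacy auditing. arXiv:2508.19458, 2025.

Haim, N., Vardi, G., Yehudai, G., Shamir, O., and Irani, M. Reconstructing training data from trained neural networks. *NeurIPS*, 2022.

Łapacz, W., Pawlak, S., Dubiński, J., Boenisch, F., and Dziedzic, A. Dataset usage inference without shadow models or held-out data. arXiv:2606.26257, 2026.

Larsson, M., Ramdas, A., and Ruf, J. E-variables for hypotheses generated by constraints. Preprint, 2025.

Ledoux, M. and Talagrand, M. *Probability in Banach Spaces*. Springer, 1991.

Liu, Z., Zeng, H., and Wei, H. Provable joint decontamination for benchmarking multiple large language models. arXiv:2605.21543, 2026.

Ren, Z. and Barber, R. F. Derandomised knockoffs: leveraging e-values for false discovery rate control. *JRSS B*, 86, 2024.

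Shetty, P., Haque, M., Ma, Z., and Liu, X. Detecting non-membership in LLM training data via rank correlations. arXiv:2603.22707, 2026.

Shihab, I. F., Akter, S., and Sharma, A. When is benchmark contamination detectable? Information limits and power-calibrated audits. arXiv:2608.07914, 2026.

Sion, M. On general minimax theorems. *Pacific Journal of Mathematics*, 8, 1958.

Tropp, J. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12, 2012.

Wang, R. and Ramdas, A. False discovery rate control with e-values. *JRSS B*, 84, 2022.

Xu, Z. and Ramdas, A. More powerful multiple testing under dependence via randomization. Preprint, 2023.

Xu, Z., Solari, A., Fischer, L., de Heide, R., Ramdas, A., and Goeman, J. Bringing closure to false discovery rate control: a general principle for multiple testing. Preprint, 2025.

Zhang, H., Zhang, S., Jing, B., and Wei, H. Fine-tuning can help detect pretraining data from large language models. *ICLR*, 2025.

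Zhang, Z., Liu, Q., Liang, S., et al. Controllable contamination detection for reliable LLM evaluation with statistical guarantees. *ACL*, 2026.

## A PROOFS OF THE THEORETICAL GUARANTEES

### A.1 PROOF OF FINITE-SAMPLE FDR CONTROL

*Proof of Theorem 1.* Condition on $\mathcal H$ and the statuses. Since $(S_i)_-\le B$, we have $B+H_{-i}\ge H$. Hence

$$U:=\sum_i(u_i)_-\le\alpha. \tag{12}$$

Suppose that $k=\hat k\ge1$. For any $\phi_i\in[0,1]$,

$$(\phi_i/k-u_i)_+=(u_i)_-+(\phi_i-q_i)_+/k.$$

The differences $\phi_i-q_i$ all have the same sign. Also $\sum_i\phi_i=k$ and $\sum_i\min\{u_i,1/k\}=\sum_iq_i/k-U$. Therefore

$$
\sum_i(\phi_i/k-u_i)_+=U+\Big(1-\sum_iq_i/k\Big)_+
=\max\Big\{U,\ 1-\sum_i\min\{u_i,1/k\}\Big\}\le\alpha.
$$

The expected false discovery proportion over the systematic sampling is $\sum_iZ_i\phi_i/k$. It is therefore at most

$$\alpha+\sum_iZ_iu_i. \tag{13}$$

If $R$ is empty, the same bound holds, because (13) is nonnegative by (12). For rule (5), define $u_i$ with $\lambda=\infty$. Every retained item has $u_i\ge1/|R|$, so $\sum_i(\mathbf 1\{i\in R\}/|R|-u_i)_+=U$, and (13) is again an upper bound.

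It remains to bound $\mathbb Eu_i$ for a contaminated $i$, for which $S_i=s(X_i)$. Under part (a), $w_i$ is a bounded nonnegative function of the other candidates, so $\mathbb Eu_i\le0$. If the conditional mean is at most $\zeta$, the same argument gives $\mathbb Eu_i\le\lambda\zeta$.

Under part (b), let $W_a$ be the conditional mean of $w_i$ given that candidate $i$ is corpus item $a$. If all corpus scores are negative, there is nothing to prove. Otherwise, removing any item with a nonnegative score leaves the same multiset of negative parts. Thus $W_a$ has a common value $W$ on these items.

Removing instead an item with a negative score replaces one entry of that multiset by zero. This makes $H_{-i}$ stochastically smaller, so $W_a\ge W$ when $s(a)<0$. For a corpus of size $N$,

$$\mathbb Eu_i=\frac1N\sum_as(a)W_a\le\frac WN\sum_as(a)\le0.$$

Taking expectations in (13) completes the proof. □

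### A.2 PROOF OF THE LIMIT FOR ALL VALID PROCEDURES

*Proof of Theorem 2.* The function $\inf_sJ(s,\kappa)$ is 1-Lipschitz in $\kappa$, so $\alpha^*$ is continuous. For $0<t\le1$, we have $J(ts,t\kappa)\le tJ(s,\kappa)$, so $\alpha^*$ is nondecreasing. Taking $s=0$ gives $\alpha^*\le1$.

Suppose that $J(s,\kappa)=a\kappa$ with $a<1$, and put $h=\mathbb E_Fs_-$. Then $h\le a\kappa$ and $\mathbb E_Fs_+\ge h+(1-a)\kappa$. Hence $h/\mathbb E_Fs_+\le a$, which proves $\alpha^*\ge\alpha_0$.

Conversely, normalize a score so that $\mathbb E_Fs_+=1$. As $\kappa\downarrow0$,

$$
J(\kappa s,\kappa)/\kappa=\max\big\{\mathbb E_Fs_-,\ 1-\mathbb E_F\min\{s,1/\kappa\}\big\}\to\mathbb E_Fs_-.
$$

Thus $\alpha^*(0+)=\alpha_0$.

To prove (10), consider

$$\mathcal Z=\{z:0\le z\le1,\ \ \mathbb E_F[sz]\le0\text{ for all }s\in\mathcal S\}.$$

For $z\in\mathcal Z$, draw $X_i\sim F$ and then $Z_i\sim\mathrm{Bernoulli}(z(X_i))$, independently over $i$. Keep the model and the law of the references fixed. This is a two-group model whose contaminated law is proportional to $z\,dF$, so validity applies to it. The evaluator's data have the same law for every $z$.

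Define

$$
\phi(x)=\kappa\sum_{i=1}^n\mathbb E\Big[\frac{\mathbf 1\{i\in R,\ |R|\ge\kappa n\}}{|R|\vee1}\ \Big|\ X_i=x\Big].
$$

Then $0\le\phi\le1$ and $\mathbb E_F\phi=\kappa p$. Given the evaluator's data and randomness, $Z_i$ has mean $z(X_i)$. Validity therefore gives

$$\mathbb E_F[\phi z]\le\kappa\alpha\qquad\text{for every }z\in\mathcal Z.$$

The set $\{0\le z\le1\}$ is convex and weak-* compact in $L^\infty(F)$, and $\mathcal S$ is convex in $L^1(F)$. The map $(z,s)\mapsto\mathbb E_F[(\phi-s)z]$ is affine and continuous in each argument. Under these conditions, the minimax theorem (Sion, 1958) permits exchanging the supremum and the infimum. Since $\mathcal S$ is a cone,

$$
\kappa\alpha\ge\sup_{z\in\mathcal Z}\mathbb E_F[\phi z]
=\sup_{0\le z\le1}\inf_{s\in\mathcal S}\mathbb E_F[(\phi-s)z]
=\inf_{s\in\mathcal S}\mathbb E_F(\phi-s)_+.
$$

Finally, $(\phi-s)_+\ge s_-$ and $(\phi-s)_+\ge\phi-\min\{s,1\}$. The last infimum is thus at least $\inf_sJ(s,\kappa p)=\kappa p\,\alpha^*(\kappa p)$. This proves (10).

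Taking $\kappa=1/n$ and using $\alpha^*\ge\alpha_0$ gives the bound on nonempty selections. The last claim follows from continuity of $p\mapsto p\,\alpha^*(p\kappa)$ at $p=1$. □

The proof does not depend on allowing infinite corpora. For bounded $g$, it suffices that the procedure be valid for finite corpora at some tolerance $\varepsilon'>\varepsilon$. Draw a corpus of $N$ independent items from the law proportional to $z\,dF$. As $N\to\infty$, it meets tolerance $\varepsilon'$ with probability tending to one. The joint law of the candidates and statuses is within $n^2/N$ in total variation of the one used above.

### A.3 PROOF OF ATTAINMENT

Let $J_n$ be the empirical version of (6) on the candidates being tested.

**Lemma 1.** *Suppose that $s\ge-B$, $\kappa\in(0,1]$ and $J_n(s,\kappa)+B/n\le\alpha\kappa$. Then $\hat k\ge\lfloor\kappa n\rfloor$ if $\lambda=1/(\kappa n)$, and $\hat k\ge\lfloor(1-\alpha)\kappa n\rfloor$ if $\lambda=\infty$.*

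*Proof.* The hypothesis states that

$$B+H\le\alpha\kappa n,\qquad \sum_i\min\{S_i,1\}\ge(1-\alpha)\kappa n+B.$$

If $\lambda=1/(\kappa n)$, the first inequality gives $w_i=\lambda$ for all $i$. For $1\le k\le\kappa n$, we obtain

$$\sum_i\min\{u_i,1/k\}\ge\lambda\sum_i\min\{S_i,1\}\ge1-\alpha.$$

If $\lambda=\infty$, put $M=\sum_i\min\{(S_i)_+,1\}$. Then $M\ge(1-\alpha)\kappa n+B+H\ge(B+H)/\alpha$. For $1\le k\le(1-\alpha)\kappa n$,

$$\sum_i\min\{(u_i)_+,1/k\}\ge M\min\{\alpha/(B+H),\,1/k\}\ge1.$$

Subtracting $U\le\alpha$ shows that $k$ is feasible in (4). □

*Proof of Theorem 3.* Validity follows from Theorem 1 after conditioning on the pilot.

Let $f$ be either $x\mapsto x_-$ or $x\mapsto\min\{x,1\}$. Both are 1-Lipschitz and vanish at zero. Let $\sigma_i$ be independent random signs. Symmetrization and the contraction inequality (Ledoux & Talagrand, 1991, Theorem 4.12) give

$$
\mathbb E\sup_{\|v\|\le\Lambda}\Big|\frac1m\sum_{i=1}^m f(s_v(X_i))-\mathbb E_Ff(s_v)\Big|
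\le4\,\mathbb E\sup_{\|v\|\le\Lambda}\Big|\frac1m\sum_{i=1}^m\sigma_is_v(X_i)\Big|
\le\frac{8\Lambda G}{\sqrt m}.
$$

Changing one observation changes the first supremum by at most $2\Lambda G/m$. By the bounded-differences inequality, that supremum exceeds $\tau$ with probability at most $\delta/4$.

Apply this to both functions and both samples, using $n\ge m$. With probability at least $1-\delta$, both $|J_m-J|$ and $|J_n-J|$ are at most $\tau$, uniformly in $\|v\|\le\Lambda$ and $\kappa$. On this event, any pair with $J+4\tau\le\alpha\kappa$ is feasible in (7), so $\hat\kappa\ge\kappa$. Since $B/n\le\tau$,

$$J_n(s_{\hat v},\hat\kappa)+B/n\le J_m(s_{\hat v},\hat\kappa)+3\tau\le\alpha\hat\kappa.$$

Lemma 1 gives the finite-sample claim.

If $\alpha^*(\kappa)<\alpha$, some fixed $v$ has $J(s_v,\kappa)<\alpha\kappa$, because increasing a score cannot increase $J$. The stated choices give $\Lambda\to\infty$ and $\tau\to0$, which completes part (a).

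For part (b), rescaling $s$ and $B$ together does not change the rule. We may therefore assume $J(s,\kappa)<\alpha\kappa$. The law of large numbers and Lemma 1 finish the proof. □

### A.4 THE CLEAN GRADIENT SEPARATES THE TWO GROUPS

In this subsection and the next, $\mathbb E_F$ averages over a new pair $(X,Z)$, conditional on the corpus and the pilots. Put $\xi=-\nabla\ell_{\theta^*}$ in case (a) of Assumption 2, and $A(x)=\mathcal I$ in case (b). In both cases, write

$$\xi_j=\xi(Y_j),\qquad \bar\xi=\frac1N\sum_j\xi_j,\qquad a(x)=\xi(x)-g(x),\qquad b=\mathbb E_{P_0}g.$$

**Lemma 2.** *Under Assumption 2, $\xi$ has mean zero and covariance $\mathcal I\preceq CI$ under $P_0$, and:*

*(i) $\sup_x\|a(x)\|=O_P(\sqrt K)$ and $\max_j\|g(Y_j)\|=O_P(\sqrt d)$. Both $\|\mathbb E_F\xi\xi^\top\|$ and $\|\mathbb E_Fgg^\top\|$ are $O_P(K)$.*

*(ii) $\mathbb E_{P_0}\big|\|\xi\|^2-\operatorname{tr}A\big|=o(d)$.*

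*(iii) $\mathbb E_F\big|\langle b,g(X)\rangle-(1-Z)\operatorname{tr}A(X)/N\big|=o_P(K)$.*

*Proof.* **Moments and part (i).** In case (a), the Hessian bound gives

$$p_{\theta^*+u}(x)\ge p_{\theta^*}(x)\exp\{\langle u,\xi(x)\rangle-C\|u\|^2/2\}.$$

Integrating yields $\mathbb E_{P_0}e^{\langle u,\xi\rangle}\le e^{C\|u\|^2/2}$. So $\xi$ is centered and sub-Gaussian, and $\mathbb E\|\xi\|^4=O(d^2)$. These exponential moments and the Hessian bound justify differentiating $\int p_\theta=1$ twice, which gives $\mathbb E\xi\xi^\top=\mathcal I$.

Every bilinear form in unit vectors of the matrix $(\xi_1,\dots,\xi_N)$ is sub-Gaussian with the same constant. A union bound over $1/4$-nets of the two spheres gives

$$\Big\|\sum_j\xi_j\xi_j^\top\Big\|=O_P(d+N)=O_P(d).$$

In case (b), this bound and the fourth-moment bound follow directly from the assumptions.

In case (a), $\|a(x)\|\le C\|\hat\theta-\theta^*\|$. In case (b), stationarity matches the model's feature mean to the corpus mean, so $a(x)=\bar\xi$, and $\mathbb E\|\bar\xi\|^2=O(K)$. Part (i) now follows from $g=\xi-a$.

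**Part (ii).** This is immediate in case (b). In case (a), fix $x$ and put

$$f(u)=\log\frac{p_{\theta^*+u}(x)}{p_{\theta^*}(x)}\ge\langle u,\xi\rangle-\tfrac12u^\top Au-\tfrac\rho6\|u\|^3.$$

Let $\mu=\mathcal N(0,I/d)$ and $\nu=\mathcal N(\xi/d,I/d)$, so that $\mathrm{KL}(\nu\|\mu)=\|\xi\|^2/(2d)$. Jensen's inequality gives

$$
\log\int e^f\,d\mu\ \ge\ \int f\,d\nu-\mathrm{KL}(\nu\|\mu)\ \ge\ V:=\frac{\|\xi\|^2-\operatorname{tr}A}{2d}-r,
$$

where

$$r=\frac{C\|\xi\|^2}{2d^2}+\frac\rho6\int\|u\|^3\,d\nu\ge0,\qquad \mathbb E_{P_0}r=O(1/d+\rho)=o(1).$$

Since $\mathbb E_{P_0}\int e^f\,d\mu=1$, we have $\mathbb Ee^V\le1$. Also $\mathbb EV=-\mathbb Er$. Thus $\mathbb E(e^V-1-V)=o(1)$. The inequality $e^y-1-y\ge\min\{y^2,|y|\}/3$ gives $\mathbb E|V|=o(1)$, which proves (ii).

**Part (iii).** Put $Q(x)=A(x)\mathcal I^{-1}$ in case (a) and $Q(x)=I$ in case (b). Then $\|Q(x)\|=O(1)$ and $\operatorname{tr}(Q(x)\mathcal I)=\operatorname{tr}A(x)$. We claim that

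$$\sup_x\|a(x)-Q(x)\bar\xi\|=o_P(\sqrt K),\qquad \|b+\bar\xi\|=o_P(\sqrt K). \tag{14}$$

Both errors are zero in case (b). In case (a), write $\Delta=\hat\theta-\theta^*$. Taylor's formula gives

$$\sup_x\|a(x)-A(x)\Delta\|\le\rho\|\Delta\|^2=o_P(\sqrt K).$$

The matrix Hoeffding inequality (Tropp, 2012, Theorem 1.3), applied to the independent bounded symmetric matrices $A(Y_j)$, gives

$$\Big\|\frac1N\sum_jA(Y_j)-\mathcal I\Big\|=O_P\big(\sqrt{\log d/N}\big)=o_P(1).$$

Stationarity says that $\bar\xi=N^{-1}\sum_ja(Y_j)$. Hence $\|\bar\xi-\mathcal I\Delta\|=o_P(\sqrt K)$. Together with $b=-\mathbb E_{P_0}a$, this proves (14).

By (14) and part (i), up to an error of $o_P(K)$ in $L^1(F)$,

$$\langle b,g(X)\rangle=\bar\xi^\top Q(X)\bar\xi-\langle\bar\xi,\xi(X)\rangle. \tag{15}$$

For a fixed matrix $Q$ of bounded norm, separating the diagonal and off-diagonal terms gives

$$\mathbb E\big(\bar\xi^\top Q\bar\xi-\operatorname{tr}(Q\mathcal I)/N\big)^2=O(d^2/N^3+d/N^2)=o(K^2). \tag{16}$$

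If $X$ is clean, it is independent of the corpus. The first term of (15) is then $\operatorname{tr}A(X)/N+o(K)$ in $L^1$, by (16). The second has mean square $\operatorname{tr}(\mathcal I^2)/N=O(K)=o(K^2)$.

If $X=Y_j$, write $\bar\xi=\bar\xi_{-j}+\xi_j/N$, where $\bar\xi_{-j}$ is independent of $Y_j$. Replacing $\bar\xi$ by $\bar\xi_{-j}$ in the quadratic form costs $O(K/\sqrt N)$ in $L^1$. The preceding calculation then applies to $\bar\xi_{-j}$. It shows that (15) equals

$$\big(\operatorname{tr}A(Y_j)-\|\xi_j\|^2\big)/N+o(K)$$

in $L^1$, which is $o(K)$ by (ii). Markov's inequality converts these unconditional bounds into (iii). □

### A.5 PROOF OF FULL POWER

*Proof of Theorem 4.* Stationarity and Theorem 1 give FDR control. Write $\eta=1-\pi$.

**A pilot expansion.** Call two draws *twins* if both are contaminated and have the same corpus index. For independent draws $X,X'$ from $F$,

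$$\mathbb E_{F\otimes F}\big[\langle g(X),g(X')\rangle^2\,\mathbf 1\{\text{not twins}\}\big]=O_P(d+K^2). \tag{17}$$

To see this, expand $g=\xi-a$. The term $\langle\xi(X),\xi(X')\rangle^2\mathbf 1\{\text{not twins}\}$ has unconditional mean at most $\operatorname{tr}\mathcal I^2=O(d)$. By Lemma 2(i), each inner product involving $a$ has mean square $O_P(K^2)$.

Let $h$ be a $\{0,1\}$-valued function determined by the corpus and any earlier pilot. Let $v_h$ be the average of $hg$ over a new pilot of size $m$. Split $\langle v_h,g(X)\rangle$ according to whether each pilot draw is a twin of $X$, and center the remaining sum. This gives

$$
\langle v_h,g(X)\rangle=D(X)+\langle\mathbb E_F[hg],g(X)\rangle-\frac{\eta Z\,h(X)\|g(X)\|^2}{N}+e(X). \tag{18}
$$

The twin contribution $D$ is nonnegative, and it vanishes outside an event of conditional probability at most $m/N$. By (17) and Markov's inequality, the centered error satisfies

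$$\mathbb E_Fe^2=O_P\big((d+K^2)/m\big)=o_P(K^2).$$

The last step uses $m\gg N^2/d=d/K^2$ and $m\to\infty$.

**First pass.** Take $h=1$. Stationarity gives $\mathbb E_Fg=\pi b$. For contaminated $X$, parts (i) and (ii) of Lemma 2 give $\|g(X)\|^2=\operatorname{tr}A(X)+o_P(d)$. By (18) and Lemma 2(iii),

$$\langle v_1,g(X)\rangle=\big(\pi(1-Z)-\eta Z\big)\frac{\operatorname{tr}A(X)}N+o_P(K).$$

Since $\operatorname{tr}A(X)/N\ge cK$, the function $h=\mathbf 1\{\langle v_1,g\rangle>0\}$ satisfies

$$\mathbb E_F|h(X)-(1-Z)|=o_P(1). \tag{19}$$

**Second pass.** Now use this $h$. By Cauchy–Schwarz, (19) and Lemma 2(i),

$$\|\mathbb E_F[hg]-\pi b\|^2\le\|\mathbb E_Fgg^\top\|\;\mathbb E_F|h(X)-(1-Z)|=o_P(K).$$

Replacing $\mathbb E_F[hg]$ by $\pi b$ in (18) therefore costs $o_P(K)$ in $L^1(F)$. The third term of (18) has $L^1(F)$ norm at most $\mathbb E_F[Zh]\,G^2/N=o_P(K)$. Lemma 2(iii) now gives

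$$s(X)=D(X)+\pi(1-Z)\frac{\operatorname{tr}A(X)}N+e'(X),\qquad \mathbb E_F|e'|=o_P(K).$$

The first two terms are nonnegative, so $H=o_P(nK)$. Moreover, all but $o_P(n)$ of the clean candidates belong to

$$\mathcal C=\{i:Z_i=0,\ S_i\ge\pi cK/2\}.$$

Given the corpus and the first pilot, the mean of $\|v_2\|^2$ is at most

$$\|\mathbb E_F[hg]\|^2+\mathbb E_F\|g\|^2/m=O_P(K+d/m)=O_P(d/m).$$

Hence $B=O_P(d/\sqrt m)=o_P(nK)$, by (11).

**Selection.** With probability tending to one, $|\mathcal C|\ge\pi n/2$ and

$$u_i=\alpha S_i/(B+H)\ge1/|\mathcal C|\qquad\text{for all }i\in\mathcal C.$$

By (12), $k=|\mathcal C|$ is then feasible in (4). Thus $\hat k\ge|\mathcal C|$, and $q_i=1$ on $\mathcal C$.

If $\hat k<n$, the infeasibility of $\hat k+1$, together with (12), gives

$$\sum_iq_i\le\sum_i\min\{1,(\hat k+1)(u_i)_+\}<\hat k+1.$$

The bound $\sum_iq_i<\hat k+1$ is trivial if $\hat k=n$. Any lowering step therefore removes less than one unit of inclusion probability, and $\sum_{i\in\mathcal C}\phi_i\ge|\mathcal C|-1$. Bounded convergence gives $\mathrm{Power}\to1$. Counting the $2m=o(n)$ pilot items as discarded does not change this limit.

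Finally, (11) asks for $\max\{1,N^2/d,N^2/n^2\}\ll m\ll\min\{n,N\}$. Such an $m$ exists when $d\gg N$ and $n\gg\max\{N^2/d,N^{2/3}\}$. □

### A.6 NECESSITY OF OVERPARAMETERIZATION IN THE GAUSSIAN MODEL

*Proof of Proposition 1.* Here $g(x)=x-\hat\theta$ has mean zero under $P_1$. Under $P_0$ it has law $\mathcal N(b,I)$, where $\|b\|^2\to K$ in probability.

Knowing $G$ enlarges the cone to scores that equal $\langle v,g\rangle$ on $\{\|g\|\le G\}$ and are arbitrary elsewhere. This set contains the corpus and has $P_0$-probability $1-o_P(1)$. By Cauchy–Schwarz, restricting to it changes the means of $\langle v,g\rangle$ and $\langle v,g\rangle_-$ by $o_P(1)\|v\|$, uniformly in $v$. Every score in the enlarged cone therefore satisfies

$$
\mathbb E_Fs_-\ge\pi\|v\|\,(t-o_P(1)),\qquad 
\mathbb E_F\min\{s,1\}\le\pi\|v\|\,(\sqrt K+o_P(1))+o_P(1).
$$

Substituting into (6) and minimizing over $\|v\|$ gives $J(s,\kappa)\ge\kappa t/(t+\sqrt K)-o_P(1)$, uniformly over the cone. □
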